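# The Maximum Norm Clusters Least: Sharp Bounds and Dimension Testing without Knowing the Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

The dimension of the latent space of a network can be estimated from its clustering coefficient. For geometric inhomogeneous random graphs (GIRGs), Friedrich, Göbel, Katzmann and Schiller made this rigorous under the $L_\infty$-norm, where the relevant statistic is close to $(3/4)^d$. However, the norm of a latent space is no more observable than its dimension. We therefore ask which norm produces the least clustering.

We prove that the answer is $L_\infty$. Two uniform points of the unit ball of any $d$-dimensional normed space are within distance one with probability at least $(3/4)^d$, with equality only if the ball is a parallelotope. This is a sharp reverse of Riesz's rearrangement inequality, which identifies the Euclidean norm as the maximiser. Our inequality extends to cliques of every size, and to the clustering coefficient of GIRGs for every power-law exponent $\beta>2$ and every inverse temperature $\alpha>1$.

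As a consequence, in the threshold model the $L_\infty$-estimate $\hat d$ satisfies $\hat d\le d\le 2\hat d$ whatever the norm is. Moreover, the statistic identifies the dimension without knowledge of the norm precisely up to dimension four.

## 1. Introduction

Geometric network models explain the abundance of triangles by the triangle inequality: two vertices that are close to a third tend to be close to each other. The effect weakens as the dimension grows, so short cycles carry information about the dimension. Almagro et al. (2022) used this to argue empirically that real networks have few dimensions. Rigorous estimators were given by Bubeck et al. (2016) on the sphere and by Atamanchuk et al. (2023) in Euclidean space. For power-law degrees, Friedrich et al. (2023a) showed that the clustering coefficient decays exponentially in the dimension under each $L_p$-norm, and they gave a linear-time test for the dimension under the $L_\infty$-norm.

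Each of these estimators is calibrated to one distance function, and the choice matters. In high dimensions, Bangachev and Bresler (2024) found that it even determines whether triangles or four-cycles are the better statistic. Someone who is handed a network has no reason to believe that its latent norm is $L_\infty$, or any $L_p$-norm at all. To interpret an estimate, one needs to know how much and how little clustering an arbitrary $d$-dimensional norm can produce.

In this article we determine this range exactly. Its upper end follows from classical rearrangement inequalities. Our main contribution is the lower end. We work with the following model.

**GIRGs under an arbitrary norm.** GIRGs are due to Bringmann et al. (2019). Let $\|\cdot\|$ be a norm on $\mathbb R^d$ with unit ball $K$, and write $B_p^d$ for the unit ball of the $L_p$-norm. On the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, let $\operatorname{dist}(x,y)=\min_{z\in\mathbb Z^d}\|x-y+z\|$, and let $\nu(r)$ be the volume of a ball of radius $r$.

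Each of $n$ vertices receives a uniform position $x_v\in\mathbb T^d$ and a weight with $\Pr[w_v>w]=(w/w_0)^{1-\beta}$ for $w\ge w_0$, where $\beta>2$. Each pair receives a copy $\xi_{uv}$ of a positive random variable $\xi$ that has mean one and a finite moment of some order greater than one. All these variables are independent. For a constant $\lambda>0$, we set
$$u\sim v\quad\Longleftrightarrow\quad n\,\nu(\operatorname{dist}(x_u,x_v))\le \kappa_{uv}:=\lambda w_uw_v\xi_{uv}.$$
Given $\kappa_{uv}$ and $x_u$, the edge has probability $\min\{1,\kappa_{uv}/n\}$, so the degree distribution depends on neither $d$ nor $K$. The choice $\xi\equiv1$ is the *threshold model* of Friedrich et al. (2023a). A Pareto variable $\xi$ with tail exponent $\alpha>1$ gives the model with inverse temperature $\alpha$.

The parameters $\beta,w_0,\lambda$ and the law of $\xi$ are fixed, while $d$ and $K$ may depend on $n$. We need that small balls do not wrap around the torus, since a norm could otherwise ignore a coordinate. Let $R$ be the least norm of a non-zero integer vector. We call the norm *admissible* if
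$$\operatorname{vol}\left(\tfrac R4K\right)=n^{-o(1)}.$$
As $\operatorname{vol}(\frac R2K)\le1$, this forces $d=o(\log n)$. Every fixed norm is admissible. So is $L_\infty$ for all $d=o(\log n)$, and so is every $L_p$ for $d=o(\log n/\log\log n)$.

**Triangles and clustering coefficient.** The local clustering coefficient $\mathrm{CC}_G(v)$ is the fraction of pairs of neighbours of $v$ that are adjacent, or $0$ if $\deg(v)<2$. Its average over all vertices is $\mathrm{CC}(G)$. The geometric quantity behind it is
$$T(K):=\Pr\big[\|X-Y\|\le1\big],\qquad X,Y\text{ independent and uniform in }K.$$
One has $T(B_\infty^d)=(3/4)^d$, and $T(B_2^d)$ was computed by Dall and Christensen (2002).

### 1.1 Sharp bounds on the clustering coefficient

Our first result identifies the least clustered norm. A *parallelotope* is an invertible linear image of $B_\infty^d$.

**Theorem 1.** *For every norm on $\mathbb R^d$,*
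$$\left(\tfrac34\right)^d\le T(K)\le T(B_2^d)\le\left(\tfrac34\right)^{(d+1)/2}.$$
*The first inequality is an equality if and only if $K$ is a parallelotope.*

In a GIRG, different pairs have different connection thresholds, so we need a more general statement. For positive thresholds $\ell=(\ell_{ij})_{1\le i<j\le k}$, put $x_k=0$ and define
$$I_K(\ell):=\frac{\operatorname{vol}\{(x_1,\dots,x_{k-1}) : \|x_i-x_j\|\le \ell_{ij}\text{ for all }i<j\le k\}}{\operatorname{vol}(K)^{k-1}}.$$
We call $\ell$ a *tree metric* if there is a tree with positive edge lengths and leaves $1,\dots,k$ in which $i$ and $j$ have distance $\ell_{ij}$.

**Theorem 2.** *For every norm on $\mathbb R^d$ and every tree metric $\ell$ on $k\ge3$ points,*
$$I_K(\ell)\ge I_{B_\infty^d}(\ell),$$
*with equality if and only if $K$ is a parallelotope. If $\ell_{ij}=r_i+r_j$ with all $r_i>0$, the right-hand side equals $\big(\prod_i r_i\cdot\sum_i 1/r_i\big)^d$.*

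For $r_i=1/2$, this says that $k-1$ uniform points of $K$ are pairwise within distance one with probability at least $(k/2^{k-1})^d$. Thus the clique probability computed for $L_\infty$ by Decreusefond et al. (2014), and used by Friedrich et al. (2023b), is a lower bound for all norms.

Any three thresholds that satisfy the strict triangle inequalities form a tree metric. This lets us compare GIRGs one triple of vertices at a time.

**Theorem 3.** *There is a function $\gamma(K)$, given by (3) below, with the following properties.*

1. *If the norm is admissible, then $\mathrm{CC}(G)=(1+o(1))\gamma(K)$ asymptotically almost surely.*
2. *We have $\gamma(B_\infty^d)\le\gamma(K)\le\gamma(B_2^d)$. Equality holds on the left exactly for parallelotopes and on the right exactly for ellipsoids.*
3. *For every $s\in(0,1]$ with $s<\beta-2$, there are $c_1,c_2>0$, independent of $d$ and $K$, such that $c_1T(K)\le\gamma(K)\le c_2T(K)^s$.*

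In particular, the exponential decay that Friedrich et al. (2023a, Theorem 1) proved for each $L_p$-norm holds uniformly over all admissible norms, with an explicit rate.

**Proof idea and related inequalities.** Symmetrising $K$ turns it into a Euclidean ball and proves upper bounds. For the lower bound, we leave $K$ alone and symmetrise the constraints.

The points $0,x,y$ form a triangle exactly if, for every linear functional $u$ of dual norm one, the pair $(u(x),u(y))$ lies in the hexagon $\{|s|,|t|,|s-t|\le1\}$, which has area $3$. If we replace the hexagon by a centred parallelogram of area $3$, a linear substitution shows that the pairs $(x,y)$ have volume exactly $(3/4)^d\operatorname{vol}(K)^2$, whatever $K$ is. The hexagon is a Steiner symmetral of such a parallelogram, and symmetrising can only increase this volume. An asymmetric form of this step merges two vertices into one, with their radii combining like parallel resistors. Iterating it proves Theorem 2.

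Applying the Brunn–Minkowski inequality fibre by fibre is the mechanism behind the inequality of Rogers (1957) and Brascamp et al. (1974). The form closest to ours is the symmetrisation of operator-norm balls in Haddad (2023, Theorem 4.4). Deriving extremality of the cube from an inequality of this family goes back to Ball (1991).

In the plane, the bound for equal thresholds also follows from Schneider (1970). He showed that the normalised measure of tuples of translates with a common point is the same for all symmetric convex bodies in $\mathbb R^2$, which is no longer true in dimension three. Recently, Li and Huang (2026) proved that parallelotopes minimise the volume of the polar projection body among symmetric bodies of given volume. Their result concerns $\operatorname{vol}(K\cap(K+y))$ as $y\to0$, whereas Theorem 1 concerns its average over $y\in K$. We know of no earlier sharp lower bound on $T(K)$ for $d\ge3$.

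### 1.2 Testing for the dimensionality under an unknown norm

We consider the statistic of Friedrich et al. (2023a, Theorem 5). Fix constants $w_c\ge w_0$ and $1<c<2/\sqrt3$. Let $\tilde G$ be induced by the vertices with weight in $[w_c,cw_c]$, and let $S$ be its set of vertices of degree at least two. The statistic $\mathrm{CC}^{(+)}(\tilde G)$ is the average of $\mathrm{CC}_{\tilde G}(v)$ over $v\in S$. Let $\hat d$ be the integer nearest to $\log \mathrm{CC}^{(+)}(\tilde G)/\log(3/4)$.

**Theorem 4.** *In the threshold model with an admissible norm, asymptotically almost surely,*
$$T(K)/c-n^{-1/5}\le \mathrm{CC}^{(+)}(\tilde G)\le c\,T(K)+n^{-1/5}\qquad\text{and}\qquad \hat d\le d\le2\hat d.$$
*Under $L_\infty$ we have $\hat d=d$, and under $L_2$ we have $\hat d=d/2+\mathcal O(\log(d+1))$.*

In small dimensions, the sharp constant gives more. Let $J_d=[(3/4)^d,T(B_2^d)]$. The first six intervals have the following endpoints, rounded to four digits.

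| $d$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $T(B_2^d)$ | 0.7500 | 0.5865 | 0.4688 | 0.3798 | 0.3105 | 0.2557 |
| $(3/4)^d$ | 0.7500 | 0.5625 | 0.4219 | 0.3164 | 0.2373 | 0.1780 |

**Theorem 5.** *The values of $T(K)$ in dimension $d$ form exactly the interval $J_d$. Moreover:*

1. *Let $c\le1.005$ and $j\in\{1,2,3,4\}$. In the threshold model with any admissible norm, asymptotically almost surely,*
$$d\le j\quad\Longleftrightarrow\quad \mathrm{CC}^{(+)}(\tilde G)\ge0.99\,(3/4)^j.$$
2. *For every $d\ge5$, there is a $p\in(2,\infty)$ with $T(B_p^{d+1})=T(B_\infty^d)$.*

### 1.3 Implications for real-world networks

Friedrich et al. (2023a) obtain estimates of at most 10 for the great majority of 2976 real networks. Within the threshold model, Theorem 4 shows that such a finding is not an artefact of the norm. No other norm explains the same statistic with fewer dimensions, and none allows more than twice as many. This conclusion is asymptotic and relies on the model. We have run no new experiments.

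### 1.4 Future work

We do not know whether Theorem 2 holds for all thresholds $\ell$. The first open cases are the four-cycle and cliques on four vertices with general GIRG weights. Long cycles are likely to be hard: by the local limit theorem, the inequality for all cycles would imply the conjecture that the cube has the largest isotropic constant among symmetric convex bodies. It would also be useful to have a stability version of Theorem 1.

## 2. Preliminaries

An event holds asymptotically almost surely (a.a.s.) if its probability tends to one as $n\to\infty$. Hidden constants may depend on the fixed parameters, but never on $d$ or $K$. A set is *centrally symmetric* if it is a translate of its reflection in the origin.

Three properties of $I_K$ follow from the definition by linear substitutions. It does not matter which point is placed at the origin, $I_K$ is unchanged by invertible linear maps of $K$, and $I_{K\times K'}=I_KI_{K'}$.

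### 2.1 Geometric and probabilistic tools

**Theorem 6** (Brunn–Minkowski; see Schneider, 2014, Section 7.1). *For non-empty compact convex sets $A,B\subset\mathbb R^d$ and $0<\theta<1$,*
$$\operatorname{vol}((1-\theta)A+\theta B)^{1/d}\ge(1-\theta)\operatorname{vol}(A)^{1/d}+\theta\operatorname{vol}(B)^{1/d}.$$
*If both sets have interior points, equality implies that they are positively homothetic.*

Consequently, if $P(z)$ denotes the fibre over $z$ of a compact convex subset of $\mathbb R^d\times\mathbb R^d$, then $\operatorname{vol}(P(z))^{1/d}$ is concave on the set where $P(z)\neq\emptyset$.

We use the following special case of the classical rearrangement inequalities.

**Theorem 7** (Rogers, 1957; Brascamp et al., 1974; Burchard, 1996). *For all $K$ and $\ell$, we have $I_K(\ell)\le I_{B_2^d}(\ell)$. If $k=3$ and the thresholds satisfy the strict triangle inequalities, equality holds only for ellipsoids.*

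We also need two probabilistic facts. The Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1) states that a square-integrable function $f$ of independent variables satisfies $\operatorname{Var}f\le\frac12\sum_v\mathbb E[(f-f^{(v)})^2]$, where $f^{(v)}$ is obtained by resampling the $v$-th variable. By Le Cam (1960), the total variation distance between $\operatorname{Bin}(m,q)$ and $\operatorname{Poi}(\mu)$ is at most $mq^2+|mq-\mu|$.

### 2.2 Basic properties of triangles in the GIRG model

It is convenient to describe thresholds by the volumes of the corresponding balls. We therefore define
$$F_K(a_1,a_2,a_3):=I_K\big(a_1^{1/d},a_2^{1/d},a_3^{1/d}\big).$$
This function is symmetric and homogeneous of degree two. It is at most $a_1a_2$, and $F_K(1,1,1)=T(K)$.

**Lemma 8.** *Let the norm be admissible and $n$ sufficiently large. Conditioned on values $\kappa_{12},\kappa_{13},\kappa_{23}\le\sqrt n$, the vertices $1,2,3$ form a triangle with probability $F_K(\kappa_{12},\kappa_{13},\kappa_{23})/n^2$.*

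*Proof.* For $r<R/2$ we have $\nu(r)=r^d\operatorname{vol}(K)$. By admissibility, all three connection radii are at most $R/4$. Translate $x_1$ to the origin. If $2$ and $3$ are adjacent to $1$, their positions have unique representatives $x,y\in\frac R4K$. Every non-zero $z\in\mathbb Z^d$ satisfies $\|x-y+z\|\ge R/2$. Hence $2\sim3$ if and only if $\|x-y\|$ is at most the third radius, and the probability is $F_K(\kappa_{12}/n,\kappa_{13}/n,\kappa_{23}/n)$. ∎

**Lemma 9.** *For all $a_1,a_2,a_3>0$,*
$$\frac{a_3}{\max_i a_i}\,T(K)\le\frac{F_K(a_1,a_2,a_3)}{a_1a_2}\le\frac{a_3}{\min_i a_i}\,T(K).$$

*Proof.* Scale $K$ to volume one and let $g(x)=\operatorname{vol}\big(a_2^{1/d}K\cap(x+a_3^{1/d}K)\big)$. The function $g^{1/d}$ is even and concave on its support, so $g$ is non-increasing along rays from the origin. Hence $F_K/a_1=\int_Kg(a_1^{1/d}x)\,dx$ is non-increasing in $a_1$. By symmetry, $F_K/(a_1a_2a_3)$ is non-increasing in each argument. At $(a,a,a)$ it equals $T(K)/a$. Taking $a=\max_ia_i$ and $a=\min_ia_i$ gives the claim. ∎

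## 3. Bounds on the clustering coefficient

We first prove the merging inequality and study its equality case. We then deduce Theorems 2 and 1, and finally pass to GIRGs.

### 3.1 Our bounding technique

**Lemma 10.** *Let $C\subset\mathbb R^d$ be compact and convex, and let $r_1,r_2>0$. Put $r=r_1+r_2$ and $\rho=r_1r_2/r$. Then the set*
$$P=\{(x_1,x_2): x_1\in C+(r_1-\rho)K,\ \ x_2\in C+(r_2-\rho)K,\ \ \|x_1-x_2\|\le r\}$$
*satisfies*
$$\operatorname{vol}(P)\ge r^d\operatorname{vol}(K)\operatorname{vol}(C).$$
*If equality holds, then $A(z):=\{y\in K:z+\rho y\in C\}$ is centrally symmetric whenever it has interior points.*

*Proof.* Substitute $x_1=z+r_1s$ and $x_2=z-r_2s$. The Jacobian is $r^d$ and $x_1-x_2=rs$. Thus $\operatorname{vol}(P)=r^d\int\operatorname{vol}(P(z))\,dz$, where
$$P(z)=\{s\in K: z+r_1s\in C+(r_1-\rho)K,\ \ z-r_2s\in C+(r_2-\rho)K\}.$$

Let $y,y'\in A(z)$ and $s=(r_2y-r_1y')/r$. Since $K$ is convex and $K=-K$, we have $s\in K$. Using $r_i-\rho=r_i^2/r$, we further obtain
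$$z+r_1s=(z+\rho y)-(r_1-\rho)y'\in C+(r_1-\rho)K,$$
$$z-r_2s=(z+\rho y')-(r_2-\rho)y\in C+(r_2-\rho)K.$$
Hence $s\in P(z)$, and Theorem 6 yields
$$\operatorname{vol}(P(z))\ge\operatorname{vol}\left(\tfrac{r_2}rA(z)+\tfrac{r_1}r(-A(z))\right)\ge\operatorname{vol}(A(z)).\tag{1}$$
By Fubini's theorem,
$$\int\operatorname{vol}(A(z))\,dz=\int_K\operatorname{vol}(C-\rho y)\,dy=\operatorname{vol}(K)\operatorname{vol}(C),$$
which proves the inequality.

In the case of equality, the two ends of (1) agree for almost every $z$. The set of $z$ for which $A(z)$ has interior points is $\operatorname{int}C-\rho\operatorname{int}K$, which is open and convex. Both $P(z)$ and $A(z)$ are fibres of compact convex sets. On this open set, the $d$-th roots of their volumes are therefore concave and hence continuous. It follows that (1) is an equality at each of its points. By Theorem 6, $A(z)$ and $-A(z)$ are then positively homothetic. As they have the same volume, they are translates of each other. ∎

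The next lemma is a special case of a theorem of Soltan (2005). We include a direct proof.

**Lemma 11.** *Let $\tau>1$. If $K\cap(\tau K+z)$ is centrally symmetric whenever it has interior points, then $K$ is a parallelotope.*

*Proof.* We use induction on $d$, the case $d=1$ being trivial. A norm is differentiable almost everywhere. We can therefore choose a unit vector $y$ for which exactly one functional $b$ of dual norm one satisfies $b(y)=1$. For $0<\varepsilon<1$, let
$$Q_\varepsilon=K\cap\big(\tau K+(\tau-1+\varepsilon)y\big).$$
This set contains the origin in its interior, so it has a centre of symmetry $m_\varepsilon$. Every linear functional $u$ satisfies
$$2u(m_\varepsilon)=\max_{Q_\varepsilon}u+\min_{Q_\varepsilon}u.$$

We claim that each $x\in K$ with $b(x)>-1$ lies in $Q_\varepsilon$ for all small $\varepsilon$. It suffices to show $\|x-(\tau-1)y\|<\tau$. Otherwise, some $u$ of dual norm one satisfies $u(x)+(\tau-1)u(-y)\ge\tau$. This forces $u(x)=u(-y)=1$. Hence $u=-b$ and $b(x)=-1$, a contradiction.

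In particular, $y\in Q_\varepsilon$ for small $\varepsilon$, so $\max_{Q_\varepsilon}b=1$. By the definition of $Q_\varepsilon$, we have $\min_{Q_\varepsilon}b\ge-1+\varepsilon$. Thus $b(m_\varepsilon)>0$.

Let $U$ be the set of functionals $u$ of dual norm one such that $u(x)=1$ for some $x\in K$ with $|b(x)|<1$. For such $u$ and $x$, both $x$ and $-x$ lie in $Q_\varepsilon$ for small $\varepsilon$, so $u(m_\varepsilon)=0$. The span of $U$ is generated by finitely many of its elements, so a single $\varepsilon$ works for all $u\in U$. The vector $e=m_\varepsilon/b(m_\varepsilon)$ then satisfies $b(e)=1$ and $u(e)=0$ for all $u\in U$.

A point $x$ with $|b(x)|<1$ belongs to $K$ if and only if $u(x)\le1$ for all $u\in U$. Indeed, if $\|x\|>1$, a supporting functional at $x/\|x\|$ belongs to $U$ and takes the value $\|x\|$ at $x$. Since $u(x)=u(x-b(x)e)$ for $u\in U$, such a point $x$ lies in $K$ exactly if $x-b(x)e$ lies in $K_0:=K\cap\ker b$. Taking closures gives $K=K_0+[-e,e]$.

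For $z\in\ker b$, it follows that
$$K\cap(\tau K+z)=\big(K_0\cap(\tau K_0+z)\big)+[-e,e].$$
Projecting along $e$ shows that $K_0$ satisfies the hypothesis in $\ker b$. By induction, $K_0$ is a parallelotope, and hence so is $K$. ∎

### 3.2 Triangles, cliques and tree metrics

*Proof of Theorem 2.* Suppress all nodes of degree two in the tree. Since $k\ge3$, there are two leaves, say $1$ and $2$, with a common neighbour $o$. Let $r_1,r_2$ be the lengths of their edges. For $j\ge3$, let $h_j$ be the distance from $o$ to leaf $j$. Replace the two leaves by a single leaf at distance $\rho=r_1r_2/(r_1+r_2)$ from $o$. This gives a tree metric $\ell'$ on $k-1$ points. We claim that
$$I_K(\ell)\ge(r_1+r_2)^d\,I_K(\ell'),\qquad\text{with equality for }K=B_\infty^d.\tag{2}$$

Fix $x_3,\dots,x_k$ that satisfy the constraints among themselves, with $x_k=0$. For $t\ge0$, let
$$C_t=\bigcap_{j\ge3}\big(x_j+(h_j+t)K\big).$$
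Under $\ell'$, the new leaf ranges over $C_\rho$. Under $\ell$, the pair $(x_1,x_2)$ ranges over
$$P'=\{(x_1,x_2)\in C_{r_1}\times C_{r_2}:\|x_1-x_2\|\le r_1+r_2\}.$$
The triangle inequality gives $C_\rho+(r_i-\rho)K\subseteq C_{r_i}$. Lemma 10 with $C=C_\rho$ therefore shows
$$\operatorname{vol}(P')\ge(r_1+r_2)^d\operatorname{vol}(K)\operatorname{vol}(C_\rho).$$
Integrating over $x_3,\dots,x_{k-1}$ proves the inequality in (2).

Since $I_{K\times K'}=I_KI_{K'}$, it suffices to check equality for $K=[-1,1]$. Here $|x_i-x_j|\le\ell_{ij}\le h_i+h_j$ for $i,j\ge3$, so the intervals $x_j+h_jK$ intersect pairwise. Hence $C_0$ is a non-empty interval, of length $m$ say, and $C_t=C_0+[-t,t]$. The set $P'$ is then a rectangle with two corner triangles of area $m^2/2$ removed. Its area is
$$(m+2r_1)(m+2r_2)-m^2=(r_1+r_2)\cdot2\cdot(m+2\rho),$$
as required for (2).

For two points, $I_K(\ell)=\ell_{12}^d$ for every $K$. The inequality of the theorem thus follows from (2) by induction. So does the formula for $\ell_{ij}=r_i+r_j$, because $(r_1+r_2)\rho=r_1r_2$ and $1/\rho=1/r_1+1/r_2$.

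Parallelotopes give equality by linear invariance. Conversely, by (2), equality for $\ell$ implies equality for $\ell'$, so we may assume $k=3$. Then $C_t=(h_3+t)K$, and Lemma 10 holds with equality for $C=(h_3+\rho)K$. In this case,
$$A(z)=K\cap(\tau K-z/\rho)\qquad\text{with }\tau=1+h_3/\rho>1.$$
By Lemmas 10 and 11, $K$ is a parallelotope. ∎

For the upper end of the range, we evaluate the Euclidean case.

**Lemma 12.** *The sequence $T(B_2^d)$ is decreasing, is at most $(3/4)^{(d+1)/2}$, and has order $d^{-1/2}(3/4)^{d/2}$. For $d=2,\dots,6$ its values are*
$$1-\frac{3\sqrt3}{4\pi},\qquad\frac{15}{32},\qquad1-\frac{9\sqrt3}{8\pi},\qquad\frac{159}{512},\qquad1-\frac{27\sqrt3}{20\pi}.$$

*Proof.* Atamanchuk et al. (2023, Lemma 3) show that
$$T(B_2^d)=\frac32\cdot\frac{\int_{1/2}^1(1-t^2)^{(d-1)/2}\,dt}{\int_0^1(1-t^2)^{(d-1)/2}\,dt},$$
which gives the listed values. Substituting $t^2=(1+3s^2)/4$ in the numerator yields
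$$T(B_2^d)=\left(\tfrac34\right)^{(d+1)/2}\,\mathbb E\left[\frac{3\sigma_d}{\sqrt{1+3\sigma_d^2}}\right],$$
where $\sigma_d$ has density proportional to $(1-s^2)^{(d-1)/2}$ on $[0,1]$.

The function $3s/\sqrt{1+3s^2}$ is increasing, while the ratio of the densities of $\sigma_{d+1}$ and $\sigma_d$ is decreasing. Hence the expectation decreases with $d$. It equals $1$ for $d=1$, and it has the order of $\mathbb E[\sigma_d]=\Theta(d^{-1/2})$. ∎

*Proof of Theorem 1.* Apply Theorem 2 with $k=3$ and $r_i=1/2$, followed by Theorem 7 and Lemma 12. ∎

### 3.3 The clustering coefficient of GIRGs

Let $\bar w=\mathbb E[w_1]$ and $\mu=\lambda\bar ww_1$. Let $\psi=1-(1+\mu)e^{-\mu}$ be the probability that a Poisson variable of mean $\mu$ is at least two. We define
$$\gamma(K):=\mathbb E\left[\psi\,\frac{F_K(\kappa_{12},\kappa_{13},\kappa_{23})}{\mu^2}\right]=\mathbb E\left[\psi Z\,\frac{F_K(\kappa_{12},\kappa_{13},\kappa_{23})}{\kappa_{12}\kappa_{13}}\right],\tag{3}$$
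where $Z=w_2w_3\xi_{12}\xi_{13}/\bar w^2$. The dimension and the norm enter only through $F_K$.

*Proof of Theorem 3.* We start with the comparison and prove the first statement last.

*Statement 2.* Consider the three thresholds $\kappa_{ij}^{1/d}$. If one is at least the sum of the other two, its constraint is redundant and $F_K$ does not depend on $K$. Otherwise, they have the form $r_i+r_j$ with $r_1,r_2,r_3>0$, and Theorems 2 and 7 give
$$F_{B_\infty^d}\le F_K\le F_{B_2^d}.$$
The left inequality is then strict unless $K$ is a parallelotope, and the right one is strict unless $K$ is an ellipsoid. This second case has positive probability, since it occurs whenever $\max\kappa_{ij}<2\min\kappa_{ij}$. Taking expectations proves the statement.

*Statement 3.* Lemma 9 gives the lower bound with $c_1=\mathbb E[\psi Z\kappa_{23}/\max\kappa_{ij}]>0$. The ratio $F_K/(\kappa_{12}\kappa_{13})$ is at most one and thus at most its own $s$-th power. Lemma 9 therefore also gives
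$$\gamma(K)\le T(K)^s\,\mathbb E\Big[Z\big(1+(\kappa_{23}/\kappa_{12})^s+(\kappa_{23}/\kappa_{13})^s\big)\Big].$$
We have $\mathbb E[Z]=1$. The other two terms each have expectation
$$\bar w^{-2}\,\mathbb E\big[w_1^{-s}w_2w_3^{1+s}\xi_{12}^{1-s}\xi_{13}\xi_{23}^s\big],$$
which is finite because $s\le1$ and $1+s<\beta-1$.

*Statement 1.* Fix $\eta\in(0,1)$ such that $w_1$ and $\xi$ have finite moments of order $1+\eta$. Conditioned on $w_1$, let $q$ be the probability that $1\sim2$, let $t$ be the probability that $1,2,3$ form a triangle, and let $\psi_n$ be the probability that $\deg(1)\ge2$.

Given $x_1$ and $w_1$, the triples $(x_u,w_u,\xi_{1u})$ with $u\ge2$ are independent and identically distributed, and each decides whether $u\sim1$. If we also condition on the set of neighbours of vertex $1$, any two of them are therefore adjacent with probability $t/q^2\le1$. Thus
$$\mathbb E[\mathrm{CC}(G)]=\mathbb E[\psi_n\,t/q^2].$$
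We compare this with (3) in three steps.

First,
$$0\le\mu-nq=\mathbb E[(\kappa_{12}-n)_+\mid w_1]\le n^{-\eta}\,\mathbb E[\kappa_{12}^{1+\eta}\mid w_1]=\mathcal O(w_1^{1+\eta}n^{-\eta}).$$
It follows that
$$0\le \frac t{q^2}-\frac{n^2t}{\mu^2}\le1-\left(\frac{nq}\mu\right)^2=\mathcal O(w_1^\eta n^{-\eta}).$$

Second, $\deg(1)$ has conditional law $\operatorname{Bin}(n-1,q)$, and $nq^2\le nq^{1+\eta}\le\mu^{1+\eta}n^{-\eta}$. Le Cam's bound gives $|\psi_n-\psi|=\mathcal O(w_1^{1+\eta}n^{-\eta})$.

Third, condition on the $\kappa_{ij}$. Both $F_K$ and $n^2$ times the triangle probability lie in $[0,\kappa_{12}\kappa_{13}]$. By Lemma 8, they agree if $\max\kappa_{ij}\le\sqrt n$. Hence
$$\left|\mathbb E\left[\psi\,\frac{n^2t}{\mu^2}\right]-\gamma(K)\right|\le\mathbb E\big[Z\,\mathbf 1(\max\kappa_{ij}>\sqrt n)\big]\le n^{-\eta/2}\,\mathbb E\big[Z(\kappa_{12}^\eta+\kappa_{13}^\eta+\kappa_{23}^\eta)\big].$$
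The last expectation is finite by the choice of $\eta$. Together, the three steps show
$$\mathbb E[\mathrm{CC}(G)]=\gamma(K)+\mathcal O(n^{-\eta/2}).$$

For concentration, we apply the Efron–Stein inequality to the $n$ independent variables $(x_v,w_v,(\xi_{uv})_{u<v})$. Resampling the $v$-th one changes only edges at $v$. It therefore changes the local clustering coefficient only at $v$ and at its old and new neighbours. Since $nq\le\min\{n,\mu\}$, we have
$$\mathbb E[\deg(v)^2]\le\mathbb E[\mu+n^{1-\eta}\mu^{1+\eta}]=\mathcal O(n^{1-\eta}).$$
Consequently,
$$\operatorname{Var}(\mathrm{CC}(G))=\mathcal O\big(n^{-1}\,\mathbb E[1+\deg(v)^2]\big)=\mathcal O(n^{-\eta}).$$
By Chebyshev's inequality, $\mathrm{CC}(G)=\gamma(K)+\mathcal O(n^{-\eta/4})$ a.a.s. Finally, Statement 3 and Theorem 1 give $\gamma(K)\ge c_1(3/4)^d=n^{-o(1)}$, so the error is $o(\gamma(K))$. ∎

## 4. Testing for the dimensionality

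We now return to the threshold model. We first show that the statistic measures $T(K)$ for every admissible norm, and then apply Theorem 1.

*Proof of Theorem 4.* Let $f=\sum_{v\in S}\mathrm{CC}_{\tilde G}(v)$, so that $\mathrm{CC}^{(+)}(\tilde G)=f/|S|$. If $w_1,w_2,w_3\in[w_c,cw_c]$, the ratios $\kappa_{23}/\kappa_{12}=w_3/w_1$ and $\kappa_{23}/\kappa_{13}=w_2/w_1$ lie in $[1/c,c]$. By Lemmas 8 and 9,
$$\Pr[2\sim3\mid1\sim2,\ 1\sim3,\ w_1,w_2,w_3]\in[T(K)/c,\ cT(K)].$$
Conditioning on the neighbours of a vertex in $\tilde G$, as in Section 3.3, shows that $\mathbb E[f]/\mathbb E[|S|]$ lies in the same interval.

A vertex belongs to $\tilde G$ with constant probability. Given its weight, its degree in $\tilde G$ is then binomial with mean $\Theta(1)$. Hence $\mathbb E[|S|]=\Omega(n)$, and these degrees have bounded second moments. The Efron–Stein argument above now gives variance $\mathcal O(n)$ for both $f$ and $|S|$. A.a.s., both are within $n^{3/4}$ of their means, so
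$$\frac f{|S|}=\frac{\mathbb E[f]}{\mathbb E[|S|]}+\mathcal O(n^{-1/4}).$$
This proves the first claim.

Let $D=\log T(K)/\log(3/4)$. Theorem 1 states that $(d+1)/2\le D\le d$. Since $T(K)\ge n^{-o(1)}$ and $c<2/\sqrt3$, we have a.a.s.
$$\left|\frac{\log \mathrm{CC}^{(+)}(\tilde G)}{\log(3/4)}-D\right|\le\frac{\log c}{\log(4/3)}+o(1)<\frac12.$$
Thus $|\hat d-D|<1$, and the integer $\hat d$ satisfies $(d-1)/2<\hat d<d+1$. This means $\hat d\le d\le2\hat d$. For $L_\infty$ we have $D=d$. For $L_2$, Lemma 12 gives $D=d/2+\mathcal O(\log(d+1))$. ∎

*Proof of Theorem 5.* Theorem 1 gives $T(K)\in J_d$. By dominated convergence, $p\mapsto T(B_p^d)$ is continuous on $[2,\infty]$, so it takes every value in $J_d$.

For the first statement, suppose $d\le j$. Then $T(K)/c\ge0.995\,(3/4)^j$. Now suppose $d>j$. By Lemma 12,
$$T(K)\le T(B_2^{j+1})\le\frac{159}{162}\left(\frac34\right)^j,$$
where the last step is checked from the listed values and is an equality for $j=4$. Hence $cT(K)\le0.987\,(3/4)^j$. In both cases, the claim follows from Theorem 4.

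For the second statement, Theorem 7 gives
$$T(B_2^{m+1})\ge T(B_2^m\times[-1,1])=\tfrac34T(B_2^m)$$
for every $m$. Since $T(B_2^6)>0.25>(3/4)^5$, every $d\ge5$ satisfies
$$T(B_2^{d+1})\ge\left(\tfrac34\right)^{d-5}T(B_2^6)>\left(\tfrac34\right)^d>T(B_\infty^{d+1}).$$
By continuity, some $p\in(2,\infty)$ has $T(B_p^{d+1})=(3/4)^d$. ∎
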